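\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}

\title{Recovering a Hidden Subspace with Linear Dynamics:\\ A Short Proof from the First Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting actions from observations is a common way to learn state representations. Frandsen and Ge gave a guarantee for this approach: when the dynamics is linear on a hidden subspace, the minimum norm solution of a convex inverse model objective recovers that subspace. Their proof analyzes canonical correlations and normal equations at every horizon. In this work we give a short, self-contained proof. By applying the norm preference before looking beyond the first step, we reduce every horizon to one elementary fact about a single transition. The argument needs no Gaussianity and no distributional assumption after the first transition. It also applies unchanged to finite samples, where it shows that $O(d)$ trajectories suffice in observation dimension $d$, with no dependence on the correlation bound.
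\end{abstract}

\section{Introduction}

Reinforcement learning is well understood when the dynamics is linear, but an agent rarely observes the variables in which this is the case. A camera pointed at a moving object reports position and velocity only together with many features that evolve nonlinearly. One way to isolate the useful part of such an observation is to train an \emph{inverse model}, which infers the action taken from the observations before and after it.

\citet{frandsen2020} proved that this works in a \emph{hidden subspace model}, where the observation lies in $\R^d$ and its projection onto an unknown $r$-dimensional subspace $V$ follows a linear system with matrices $A,B$ and $l$ inputs. For each horizon $i\le r$, their algorithm regresses the last action on the current observation, the initial observation and the earlier actions. Their main theorem says that the minimum norm solution reveals $V$.

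Their proof has three stages. The first is a lemma showing that a certain canonical correlation does not grow when the intermediate actions are adjoined to the latent states; it uses Gaussianity and conditional independence, and the authors identify the mismatch it resolves as the main difficulty. The second eliminates the nonlinear features from the normal equations by a Schur complement. The third solves the remaining covariance equations block by block. For finite samples they add two concentration theorems and repeat the last two stages.

We show that all three stages can be omitted. The matrix $P$ applied to the current observation is shared by all horizons, and its norm is minimized first. The first horizon alone forces $PB=I$, and hence $P=B^+$. But $B^+$ annihilates the nonlinear features at \emph{every} time, so the later features drop out of the problem before anything needs to be known about them. The later actions then drop out by induction. What remains at each horizon is a linear relation involving only the first transition, and such relations are described by a five-line lemma. The finite sample result follows once the sampled first transitions span the space in which they lie.

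We review related work in Section~\ref{sec:related} and recall the model in Section~\ref{sec:model}. Section~\ref{sec:learning} states the population and finite sample theorems and checks that they contain Theorems 3 and 4 of \citet{frandsen2020}. Complete proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:examples} gives two examples.

\section{Related Work}
\label{sec:related}

\paragraph{The Hidden Subspace Model}
The model, the objective, the norm preference and the identity \eqref{eq:inverse} below are due to \citet{frandsen2020}. So are the deduction of $P=B^+$ from $PB=I$, which comes at the end of their proof, and the intuition that an exact predictor cannot rely on imperfectly correlated features. In their separate result on nonlinear representations they use the sharing of coefficients across horizons to cancel later actions, and our induction uses the same feature. What we add is the order of elimination that reduces the recovery theorem to one transition. The conference version \citep{frandsen2022} also studies a forward model objective. Our numbering and comparisons refer to the arXiv version, whose proof is the only earlier one we know; we have not checked the proofs in the conference version against it.

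\paragraph{Inverse Models with Rich Observations}
Multi-step inverse models have guarantees when the latent state space is finite \citep{efroni2022,lamb2022,mhammedi2023}. For linear latent dynamics, \citet{mhammedi2020} learn to control from nonlinear observations given a class of decoders, and \citet{brandfonbrener2023} analyze one-step inverse models for imitation learning. \citet{toso2026} argue directly from exact action reconstruction, as we do. Their observations are linear in the state, and they conclude that the encoder is injective on the reachable subspace. These works concern objectives different from the one studied here.

\paragraph{Spanning and Sample Covariance Matrices}
That sufficiently rich data satisfy only the linear relations of the underlying system is a classical principle in identification \citep{willems2005}. Our spanning bound (Lemma~\ref{lem:span}) is not new. Up to constants it follows from lower tail bounds for sample covariance matrices \citep{oliveira2016}; see also the small-ball method of \citet{koltchinskii2015}. Since only the rank matters to us, we prove it directly with the second moment method and the folklore argument of exposing one sample at a time.

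\section{Hidden Subspace Model and the Inverse Model Objective}
\label{sec:model}

In this section we recall the setting and state the result informally.

\subsection{Hidden Subspace Model}
A latent state $h_t\in\R^r$ is driven by controls $u_t\in\R^l$ and observed through $x_t\in\R^d$:
\[
h_{t+1}=\bar Ah_t+\bar Bu_t,\qquad x_t=Vh_t+z_t,\qquad V^\top z_t=0 .
\]
The matrix $V\in\R^{d\times r}$ has independent columns, and we also write $V$ for their span. Put $y_t=Vh_t$, $A=V\bar AV^+$ and $B=V\bar B$, where $^+$ is the pseudoinverse. Then
\[
y_{t+1}=Ay_t+Bu_t,
\]
and the rows of $A$ and the columns of $B$ lie in $V$. In \citet{frandsen2020} the nonlinear feature $z_t$ is drawn from a conditional distribution given $h_t$. We allow any joint distribution with finite second moments that meets the assumptions of Section~\ref{sec:learning}.

\subsection{Learning Linear State Representations}
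The parameters are $\theta=(P,L_1,\ldots,L_r,T_1,\ldots,T_{r-1})$, with $P,L_i\in\R^{l\times d}$ and $T_k\in\R^{l\times l}$. The loss is
\begin{equation}
\label{eq:loss}
\frac12\,\E\sum_{i=1}^r\Big\|Px_i-L_ix_0-\sum_{k=1}^{i-1}T_ku_{i-1-k}-u_{i-1}\Big\|_2^2 .
\end{equation}

\begin{theorem}[informal]
Suppose the latent system is non-degenerate and, in the first transition, the nonlinear features are not perfectly correlated with the latent states. Then the rows of $P,L_1,\ldots,L_r$ in the minimum norm solution of \eqref{eq:loss} span $V$. Under a fourth moment bound, $O(d)$ sampled trajectories give the same solution.
\end{theorem}

\section{Learning the Hidden Subspace Model}
\label{sec:learning}

We now make this statement precise. We write $(a,b)$ for the concatenation of two vectors and $\col(M)$ for the column space of a matrix. Logarithms are natural. The canonical correlation of random vectors $a$ and $b$ is
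\[
\rho(a,b)=\sup_{p,q}\frac{\E[\langle p,a\rangle\langle q,b\rangle]}{\sqrt{\E[\langle p,a\rangle^2]\,\E[\langle q,b\rangle^2]}},
\]
taken over the pairs with nonzero denominator, and is $0$ if there are none.

\begin{definition}
Among the parameters with zero loss, let $\Theta_0^*$ be the set of those minimizing $\|P\|_F$. A \emph{minimum norm solution} is an element of $\Theta_0^*$ minimizing $\sum_{i=1}^r\|L_i\|_F^2$.
\end{definition}

\subsection{Learning via Inverse Dynamics}

We use three assumptions.

\begin{assumption}[No Linear Dependence in the First Transition]
\label{as:corr}
The second moment matrix of $(h_0,u_0)$ is nonsingular, and $\rho((z_1,z_0),(h_1,h_0))<1$.
\end{assumption}
\citet{frandsen2020} assume that $h_0,u_0,\ldots,u_{r-1}$ are independent standard Gaussians and that $\rho((z_i,z_0),(h_i,h_0))\le\rho<1$ for every $i=1,\ldots,r$. This implies Assumption~\ref{as:corr}. The converse fails even for Gaussian inputs (Appendix~\ref{app:examples}).

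\begin{assumption}[Controllability]
\label{as:control}
The matrix $\begin{bmatrix}(B^+)^\top&A^\top(B^+)^\top&\cdots&(A^\top)^{r-1}(B^+)^\top\end{bmatrix}$ has rank $r$.
\end{assumption}
This is their condition that $(A^\top,(B^+)^\top)$ be $V$-controllable. It is used only to show that the recovered rows span all of $V$.

\begin{assumption}[Non-degeneracy]
\label{as:rank}
The matrix $B$ has rank $l$.
\end{assumption}
This assumption is also unchanged. It gives $B^+=(B^\top B)^{-1}B^\top$, so $B^+B=I$ and the rows of $B^+$ lie in $\col(B)\subset V$. Consequently the rows of $B^+A^i$ lie in $V$ for every $i\ge0$, and $B^+A^iy_t=B^+A^ix_t$. Applying $B^+$ to $y_i=A^iy_0+\sum_{k=0}^{i-1}A^kBu_{i-1-k}$ shows that on every trajectory
\begin{equation}
\label{eq:inverse}
B^+x_i-B^+A^ix_0-\sum_{k=1}^{i-1}B^+A^kBu_{i-1-k}-u_{i-1}=0 .
\end{equation}
Thus zero loss is attained by the parameters
\[
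\theta^*:\qquad P^*=B^+,\qquad L_i^*=B^+A^i,\qquad T_k^*=B^+A^kB .
\]

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:corr}, \ref{as:control} and \ref{as:rank}, $\theta^*$ is the unique minimum norm solution of \eqref{eq:loss}. Moreover, $V=\col(P^{*\top})+\col(L_1^{*\top})+\cdots+\col(L_r^{*\top})$.
\end{theorem}

This is Theorem 3 of \citet{frandsen2020} under weaker hypotheses. In particular, the controls after $u_0$ may come from a feedback policy, or may all be zero.

The intuition is that a linear relation among $x_1,x_0,u_0$ equates a linear function of the latent states with a linear function of the nonlinear features. Two equal nonzero random variables have correlation one, so both sides must vanish. For the first horizon this gives $PB=I$. Once $P=B^+$, horizon $i$ contains just two unknowns that did not appear earlier, $L_i$ and $T_{i-1}$. They multiply $x_0$ and $u_0$, so the same observation applies again. The proof is in Appendix~\ref{app:main}.

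\subsection{Sample Complexity}

Given $n$ independent trajectories, collect the copies of $x_i$ and $u_i$ as the columns of $X_i$ and $U_i$. The empirical loss is
\begin{equation}
\label{eq:empirical}
\frac1{2n}\sum_{i=1}^r\Big\|PX_i-L_iX_0-\sum_{k=1}^{i-1}T_kU_{i-1-k}-U_{i-1}\Big\|_F^2 .
\end{equation}
The one additional assumption again concerns only the first transition.

\begin{assumption}[Fourth Moments]
\label{as:moment}
There is $\kappa\ge1$ such that $\xi=(z_1,z_0,h_1,h_0)$ satisfies $\E[\langle q,\xi\rangle^4]\le\kappa\,(\E[\langle q,\xi\rangle^2])^2$ for all $q$.
\end{assumption}

\begin{theorem}
\label{thm:sample}
Let Assumptions \ref{as:corr}--\ref{as:moment} hold and let $\delta\in(0,1)$. If $n\ge\kappa\,(3d+2\log(1/\delta))$, then with probability at least $1-\delta$, $\theta^*$ is the unique minimum norm solution of \eqref{eq:empirical}.
\end{theorem}

Theorem 4 of \citet{frandsen2020} gives recovery with probability $0.99$ when
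\begin{equation}
\label{eq:old}
n\ge C_0\,(d+rl)\log r\,\log^2(d+rl)/(1-\rho)^2 .
\end{equation}
It assumes a sub-Gaussian bound at every horizon, with a constant $C$ on which $C_0$ depends. At the first horizon this bound reads $\Pr(|\langle p,\Sigma^{-1/2}\xi\rangle|>t)\le e^{-Ct^2}$ for unit vectors $p$, where $\Sigma=\E[\xi\xi^\top]$ is inverted on its column space. If $\E[\langle q,\xi\rangle^2]=1$, then taking $p=\Sigma^{1/2}q$ gives
\[
\E[\langle q,\xi\rangle^4]\le\int_0^\infty4t^3e^{-Ct^2}\,dt=2/C^2 .
\]
So Assumption~\ref{as:moment} holds with $\kappa=2/C^2$, and $n\ge2(3d+10)/C^2$ suffices for $\delta=0.01$. For $r\ge2$ the right side of \eqref{eq:old} is at least $C_0(d+2)$, so their theorem follows with $C_0=10/C^2$. (For $r=1$ the factor $\log r$ must be read as a positive constant, and the same deduction applies after adjusting $C_0$.) The linear dependence on $d$ cannot be improved for this estimator (Appendix~\ref{app:examples}).

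\section{Conclusion and Future Work}

Exact recovery in the hidden subspace model rests on the linear relations satisfied by a single transition. This gives one short proof for both the population and the empirical objective, with weaker assumptions and fewer samples. The argument depends on the loss being exactly zero, and we have not revisited the separate results of \citet{frandsen2020} on noise and on nonlinear representations. With noise, the size of the gap $1-\rho$ should matter again, and errors in the $T_k$ may accumulate along the induction. Is there a stable version of the reduction, in which the later steps enter only through their second moments?

\appendix

\section{Deferred Proofs from Section~\ref{sec:learning}}
\label{app:proofs}

This appendix proves Theorems \ref{thm:main} and \ref{thm:sample}. No result from the cited papers is used.

\subsection{Learning the Hidden Subspace Model}
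\label{app:main}

The distribution of the trajectory enters the proof only through the following lemma.

\begin{lemma}
\label{lem:relation}
Let Assumptions \ref{as:corr} and \ref{as:rank} hold. If matrices $M,N,K$ satisfy $Mx_1+Nx_0+Ku_0=0$ almost surely, then $MB+K=0$ and $(MA+N)V=0$.
\end{lemma}

\begin{proof}
Let $w=My_1+Ny_0+Ku_0$. Since $u_0=B^+(y_1-Ay_0)$, the vector $w$ is a linear function of $(h_1,h_0)$. By hypothesis it almost surely equals $-Mz_1-Nz_0$, a linear function of $(z_1,z_0)$. A coordinate of $w$ with positive second moment would therefore give $\rho((z_1,z_0),(h_1,h_0))=1$. Hence, almost surely,
\[
0=w=(MA+N)Vh_0+(MB+K)u_0 .
\]
Both coefficients vanish because $(h_0,u_0)$ has a nonsingular second moment matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parameters have zero loss exactly when all $r$ residuals in \eqref{eq:loss} vanish almost surely. By \eqref{eq:inverse}, $\theta^*$ has zero loss.

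We first determine $P$. For any parameters with zero loss, the first residual gives $Px_1-L_1x_0-u_0=0$, so $PB=I$ by Lemma~\ref{lem:relation}. Then $(P-B^+)B=0$, so the rows of $P-B^+$ are orthogonal to $\col(B)$, which contains the rows of $B^+$. Hence
\[
\|P\|_F^2=\|B^+\|_F^2+\|P-B^+\|_F^2 .
\]
Since $\theta^*$ has zero loss, $\Theta_0^*$ consists exactly of the zero loss parameters with $P=B^+$.

Now take $\theta\in\Theta_0^*$, and put $D_i=L_i-L_i^*$ and $E_k=T_k-T_k^*$. When we subtract the $i$-th residual from \eqref{eq:inverse}, the terms in $x_i$ cancel, leaving
\begin{equation}
\label{eq:difference}
D_ix_0+\sum_{k=1}^{i-1}E_ku_{i-1-k}=0,\qquad i=1,\ldots,r .
\end{equation}
We apply Lemma~\ref{lem:relation} with $M=0$ to these equations in turn. For $i=1$ it gives $D_1V=0$. For $i\ge2$, once $E_1,\ldots,E_{i-2}$ are known to vanish, \eqref{eq:difference} reads $D_ix_0+E_{i-1}u_0=0$, and the lemma gives $E_{i-1}=0$ and $D_iV=0$. By induction, $T_k=T_k^*$ for all $k$, and the rows of every $D_i$ are orthogonal to $V$. The rows of $L_i^*$ lie in $V$, so
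\[
\sum_{i=1}^r\|L_i\|_F^2=\sum_{i=1}^r\|L_i^*\|_F^2+\sum_{i=1}^r\|D_i\|_F^2 .
\]
Thus $\theta^*$ is the unique minimizer in $\Theta_0^*$.

Finally, the rows of $B^+,B^+A,\ldots,B^+A^r$ lie in $V$, and by Assumption~\ref{as:control} their span has dimension at least $r$. So they span $V$.
\end{proof}

\subsection{Finite Sample Analysis}

To reuse this proof, we need the samples to satisfy no accidental linear relations. The following standard fact provides this.

\begin{lemma}
\label{lem:span}
Let $\xi$ satisfy Assumption~\ref{as:moment}, and let $S$ be the smallest linear subspace that contains $\xi$ almost surely. Then $n$ independent copies of $\xi$ fail to span $S$ with probability at most $2^{\dim S}e^{-n/(2\kappa)}$.
\end{lemma}

\begin{proof}
Given a proper subspace $S'\subset S$, choose a nonzero $q\in S$ orthogonal to $S'$ and put $W=\langle q,\xi\rangle$. Minimality of $S$ gives $\E[W^2]>0$. By Cauchy--Schwarz, $(\E[W^2])^2\le\E[W^4]\Pr(W\ne0)$, so
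\[
\Pr(\xi\notin S')\ge\Pr(W\neq0)\ge1/\kappa .
\]
Let $c_j$ be the codimension in $S$ of the span of the first $j$ copies, and let $\Phi_j=2^{c_j}-1$. This sequence never increases. Condition on the first $j$ copies. If $c_j>0$, then with probability at least $1/\kappa$ the next copy lowers the codimension, in which case $\Phi_{j+1}\le\Phi_j/2$. Hence $\E[\Phi_{j+1}]\le(1-\frac1{2\kappa})\E[\Phi_j]$, and
\[
\Pr(c_n>0)\le\E[\Phi_n]\le2^{\dim S}e^{-n/(2\kappa)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Since $z_0$ and $z_1$ are orthogonal to $V$, we have $\dim S\le2(d-r)+2r=2d$. By Lemma~\ref{lem:span}, the sampled copies of $\xi$ span $S$ except with probability at most $4^de^{-3d/2}\delta\le\delta$. Fix a sample for which they do.

Let $M,N,K$ be any matrices with $MX_1+NX_0+KU_0=0$. Each of $x_1$, $x_0$ and $u_0=B^+(y_1-Ay_0)$ is a linear function of $\xi$, and hence so is $Mx_1+Nx_0+Ku_0$. This function vanishes on the samples, therefore on $S$, and therefore almost surely. So Lemma~\ref{lem:relation} holds with ``almost surely'' replaced by ``on every sampled trajectory''. The identity \eqref{eq:inverse} holds on every trajectory as well. With the same replacement, the proof of Theorem~\ref{thm:main} applies word for word to \eqref{eq:empirical}.
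\end{proof}

\section{Two Examples}
\label{app:examples}

These examples support remarks in Section~\ref{sec:learning} and are not needed for the proofs. In both, $h_0$ and the controls are independent standard Gaussians.

\paragraph{Perfect Correlation at a Later Step}
Take $r=3$, $l=1$, $d=5$, write $h_t=(a_t,b_t,c_t)$, and let
\[
h_{t+1}=(c_t+u_t,\ a_t,\ b_t),\qquad x_t=(a_t,\ b_t,\ c_t,\ c_t^2,\ a_t^2+a_t),
\]
with $V$ spanned by the first three coordinate vectors. The matrices $B^+,B^+A,B^+A^2$ are $e_1^\top,e_3^\top,e_2^\top$, so Assumptions \ref{as:control} and \ref{as:rank} hold. The linear functions of $(h_1,h_0)$ are the linear forms in the non-degenerate Gaussian vector $(a_1,a_0,b_0,c_0)$. Those of $(z_1,z_0)$ are the combinations of $b_0^2$, $a_1^2+a_1$, $c_0^2$ and $a_0^2+a_0$, and every nontrivial combination has a nonzero quadratic part. These two finite-dimensional spaces of random variables meet only in $0$, so by compactness of their unit spheres the canonical correlation is less than $1$. Thus Theorem~\ref{thm:main} applies. However, $c_2=a_0$, so $(a_0^2+a_0)-c_2^2=a_0$ and $\rho((z_2,z_0),(h_2,h_0))=1$.

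\paragraph{More Than $d$ Samples Can Be Necessary}
Take any system satisfying Assumptions \ref{as:control} and \ref{as:rank}, and let the $z_t$ be standard Gaussians on the orthogonal complement of $V$, independent of each other and of $h_0$ and the controls. Assumptions \ref{as:corr} and \ref{as:moment} hold, with correlation $0$ and $\kappa=3$. If $n\le d$, the columns of $X_0$ are almost surely linearly independent. Then $P=0$, $T_k=0$, $L_i=-U_{i-1}X_0^+$ has zero empirical loss, so every minimum norm solution has $P=0\ne B^+$.

\end{document}
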